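\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,algorithmic,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Dm}{D_{\min}}

\title{\Large\bfseries From Convergence Rates to Sharp Sample Complexity:
Average-Reward Q-Learning with Adaptive Stepsizes}
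\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines, up to an absolute constant, the worst-case sample complexity at high accuracy of asynchronous average-reward $Q$-learning with visit-count stepsizes. Suppose that the Bellman operator is a span contraction with factor $1-1/H$, that there are $d$ state--action pairs, and that each has stationary probability at least $\Dm$. Chen and Nanda showed that the last iterate is $\epsilon$-accurate after $\tilde{\mathcal O}(d^3H^5\Dm^{-2}\epsilon^{-2})$ samples. We prove that, for small $\epsilon$, the correct order for the same algorithm is $H^4\log(d)\,\Dm^{-1}\epsilon^{-2}$. The lower bound holds for every tuning of the stepsizes. The upper bound is a special case of a theorem that controls all moments, requires neither contraction nor aperiodicity, and identifies the exact stepsize threshold for the $1/k$ mean-square rate. We also show that running the algorithm twice, the second time with reshaped rewards, is minimax optimal for unichain models, with no superfluous logarithm in the leading term. The main tool is a pathwise comparison between each coordinate of the iterate and the Bellman flow, read at the local time of that coordinate. A quadratic correction in this comparison absorbs the variance of the noise.
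\end{abstract}

\section{Introduction}
Many applications of reinforcement learning (RL), such as queueing and inventory control, have no terminal time and are judged by their long-run average reward \cite{puterman}. The simplest model-free method for such problems is $Q$-learning \cite{watkins} with the discount factor set to one. When the data come from a single trajectory, each state--action pair must run on its own clock, so that its stepsize is determined by its own visit count.

Chen and Nanda \cite{chennanda} explained why these adaptive stepsizes are needed and proved an $\tilde{\mathcal O}(1/k)$ mean-square bound for the last iterate. They assumed that the Bellman operator contracts the span seminorm by a factor $\beta$. With $H=1/(1-\beta)$, their sample complexity is $\tilde{\mathcal O}(d^3H^5\Dm^{-2}\epsilon^{-2})$. They asked for the correct dependence on these parameters and for a way to remove the contraction assumption. Later single-trajectory results \cite{lazy,targeted} made progress by changing the algorithm. In this work we keep the algorithm and determine how many samples it needs.

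\subsection{Main Contributions}
Table \ref{tab} compares our results with earlier ones.

\paragraph{A Sharp Bound for the Last Iterate.}
Theorem \ref{thm:main} bounds every moment of the error, assuming only that the behavior chain is irreducible. Under the assumptions of \cite{chennanda}, it gives the leading term $\mathcal O(H^4\log(d)/(\Dm\epsilon^2))$. This saves a factor $d^3H/\Dm$, together with all logarithms in $1/\epsilon$. For stepsizes $\alpha/(N_k(s,a)+h)$, the threshold for the $1/k$ rate drops from $\alpha=2H$ to $\alpha=H/2$. Below the new threshold, the exponent of the rate is four times that of \cite{chennanda}.

\paragraph{Matching Lower Bounds.}
Theorem \ref{thm:lower} shows that the leading term, including its factor $\log d$, cannot be improved by any choice of $(\alpha,h)$. The threshold and the exponent below it cannot be improved either.

\paragraph{Minimax Optimality by Reward Reshaping.}
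Theorem \ref{thm:reshape} uses Theorem \ref{thm:main} as a black box to obtain a model-free estimator for unichain models. Its leading term removes all logarithmic factors other than $\log d$ from the best known bound \cite{targeted}. Proposition \ref{prop:minimax} shows that this leading term is optimal among all estimators.

\begin{table}[ht]\centering\small
\begin{tabular}{llll}\toprule
Reference & Algorithm & Model & Leading term\\\midrule
\cite{chennanda} & Algorithm \ref{alg:Q} & span contraction & $\tilde{\mathcal O}(d^3H^5\Dm^{-2}\epsilon^{-2})$\\
\cite{targeted} & nested discounted $Q$-learning & unichain & $\tilde{\mathcal O}(t_{\rm avg}^4\Dm^{-1}\epsilon^{-2})$\\
\cite{targeted} & the same, variance-reduced & unichain & $\tilde{\mathcal O}(t_{\rm avg}^3\Dm^{-1}\epsilon^{-2})$\\\midrule
This work & Algorithm \ref{alg:Q} & span contraction & $\Theta(H^4\log(d)\Dm^{-1}\epsilon^{-2})$\\
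This work & Algorithm \ref{alg:Q} & communicating & $\mathcal O(\Gamma^3B\log(d)\Dm^{-1}\epsilon^{-2})$\\
This work & Algorithm \ref{alg:reshape} & unichain & $\Theta(\kappa^3\log(d)\Dm^{-1}\epsilon^{-2})$\\\bottomrule
\end{tabular}
\caption{Worst-case number of samples from one trajectory needed to learn an optimal $Q$-function, as $\epsilon\to0$. The parameters $\Gamma$, $B$, and $\kappa\le t_{\rm avg}$ are defined in Section \ref{sec:flow}.}\label{tab}
\end{table}

\subsection{Related Literature}
\paragraph{Average-Reward Q-Learning.}
Almost-sure convergence of relative value iteration (RVI) $Q$-learning was proved in \cite{abounadi} and extended to weakly communicating models in \cite{wan}. For synchronous RVI $Q$-learning in such models, last-iterate rates were recently obtained in \cite{kar,syncminimax}, including an $\mathcal O(1/k)$ mean-square residual in \cite{kar}. For a single trajectory, the closest works after \cite{chennanda} are \cite{lazy}, which studies a lazy variant under a reachability condition, and \cite{targeted}, which solves a sequence of discounted problems. The latter also proves a cubic lower bound for a generative model. Zurek and Chen \cite{zurek} obtain a cubic upper bound with a generative model. They express variance reduction \cite{wainwright} as a reshaping of the reward, and we borrow this device in Section \ref{sec:reshape}.

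\paragraph{Discounted Q-Learning.}
Li et al.\ \cite{li} showed that discounted $Q$-learning scales with the fourth power of the horizon, up to logarithms. See \cite{peng} for a recent asynchronous analysis based on visit clocks. The lower bound in \cite{li} exploits the overestimation caused by tied actions \cite{hasselt}, and so does ours. Our quadratic correction is a pathwise form of the total-variance argument of \cite{azar}. The discounted upper bounds do not apply here, because there is no norm contraction and the iterates drift at speeds set by the random local clocks.

\paragraph{Stochastic Approximation.}
Comparing iterates with an ordinary differential equation over successive windows is classical \cite{borkar}. The usual Gr\"onwall argument loses a factor that is exponential in the window length. Our comparison is linear in that length and has the right dependence on the variance and on $\Dm$.

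\section{From the Bellman Equation to the Bellman Flow}
\subsection{Background on Average-Reward RL}
Consider a Markov decision process (MDP) with finite state and action spaces $\mathcal S$ and $\mathcal A$, transition kernel $p$, and reward function $\cR:\mathcal S\times\mathcal A\to[-1,1]$. Let $d=|\mathcal S||\mathcal A|\ge2$. For a pair $i=(s,a)$, write
\[
(Pv)(i)=p_iv=\sum_{s'}p(s'\mid s,a)v(s'),\qquad V_Q(s)=\max_aQ(s,a),\qquad \cH(Q)=\cR+PV_Q .
\]
The data form one trajectory $X_k=(S_k,A_k)$, generated by a behavior policy $\pi$ from an arbitrary initial state. Let $\cF_k=\sigma(X_1,\dots,X_k)$.

\begin{assumption}\label{as}
We have $\pi(a\mid s)>0$ for all $(s,a)$, and the chain $\{S_k\}$ is irreducible.
\end{assumption}

This assumption is in force throughout. Let $D(\cdot)$ be the stationary distribution of $\{X_k\}$, and let $\Dm=\min_iD(i)$. Since the MDP is communicating, the optimal average reward is a constant $r^*\in[-1,1]$, and the set
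\[
\cQ=\{Q:\cH(Q)-Q=r^*\one\}=\{Q:\spn(\cH(Q)-Q)=0\}
\]
is nonempty \cite{puterman}. Here $\one$ is the all-ones vector and $\spn(x)=(\max_ix_i-\min_ix_i)/2$. We measure the error by $\dist(Q)=\min_{Q^\circ\in\cQ}\spn(Q-Q^\circ)$. When the solution $Q^*$ is unique up to an additive constant, as in \cite{chennanda}, this is $\spn(Q-Q^*)$.

For a stationary randomized policy $\pi'$, let $P^{\pi'}$ be its transition matrix on pairs. Since $V_Q(s)-V_{Q'}(s)$ lies between the smallest and largest entries of $(Q-Q')(s,\cdot)$, we have
\begin{equation}\label{eq:linear}
\cH(Q)-\cH(Q')=P^{\pi'}(Q-Q')\quad\text{for some policy $\pi'$ depending on $Q,Q'$.}
\end{equation}
In particular, $\cH$ is nonexpansive in both $\|\cdot\|_\infty$ and $\spn(\cdot)$. The letter $c$ denotes a positive absolute constant that may change from line to line, and $\|Y\|_{L^q}=(\E|Y|^q)^{1/q}$.

\subsection{The Bellman Flow}\label{sec:flow}
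Let $\Phi_t$ be the flow of $\dot x=\cH(x)-x$. The following properties are proved in Appendix \ref{ap:flow}.

\begin{lemma}\label{le:flow}
Let $Q^\circ\in\cQ$.
\begin{enumerate}
\item[(1)] If $x(t)=\Phi_t(x(0))$ and $\spn(x(0)-Q^\circ)\le\delta$, then $\spn(x(t)-Q^\circ)\le\delta$ and $\|\dot x(t)-r^*\one\|_\infty\le2\delta$ for all $t\ge0$.
\item[(2)] The function $U=\max_sV_{Q^\circ}(s)-V_{Q^\circ}$ satisfies $0\le U\le2\spn(Q^\circ)$ and $p_{(s,a)}U\ge U(s)-2$ for all $(s,a)$.
\end{enumerate}
\end{lemma}

For a pair $i$, let $U_i(x)$ be $D(i)$ times the expected number of steps that $\{X_k\}$ needs to reach $i$ from $x$, with $U_i(i)=0$. First-step analysis and Kac's formula give
\begin{equation}\label{eq:poisson}
(P^\pi U_i)(x)-U_i(x)=\I\{x=i\}-D(i).
\end{equation}

\begin{definition}
A \emph{relaxation time} is a number $\Gamma\ge1$ such that $\dist(\Phi_\Gamma(Q))\le e^{-1}\dist(Q)$ for all $Q$. A \emph{variance scale} is a number $B\ge1$ such that $2\spn(Q^\circ)\le B$ for all $Q^\circ\in\cQ$ and $\|U_i\|_\infty\le B$ for all $i$.
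\end{definition}

Let $\kappa\in[1,\infty]$ be the least number such that $\spn(x)\le\kappa\spn(x-P^{\pi'}x)$ for all $x$ and $\pi'$. The averaging time of a policy is the least $T$ for which every row of the average of the powers $0,\dots,T-1$ of its state transition matrix is within total variation $1/4$ of stationarity. Its supremum over policies, $t_{\rm avg}$, is finite in unichain MDPs \cite[Lemma 1]{targeted}.

\begin{proposition}\label{prop:param}
The following statements hold.
\begin{enumerate}
\item[(1)] Finite $\Gamma$ and $B$ always exist, and $\spn(Q^\circ)\le2\Gamma$ for all $Q^\circ\in\cQ$.
\item[(2)] If the MDP is unichain, then $\kappa\le t_{\rm avg}$. If $\kappa<\infty$, then for every real reward function
\begin{equation}\label{eq:sharp}
\spn(Q-Q^*)\le\kappa\spn(\cH(Q)-Q)\quad\text{for all }Q,
\end{equation}
and for every reward function with values in $[-1,1]$ one may take $B=2\kappa$ and any $\Gamma\ge10\kappa^2$.
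\item[(3)] If $\cH$ is a $\beta$-contraction in $\spn(\cdot)$ and $H=1/(1-\beta)$, then $\kappa\le H$, and one may take $\Gamma=H$ and $B=2H$.
\end{enumerate}
\end{proposition}
The proof is given in Appendix \ref{ap:param}.

\section{Q-Learning with Sharp Last-Iterate Guarantees}
\subsection{Algorithm}
Algorithm \ref{alg:Q} is the algorithm of \cite{chennanda}. We call $(\alpha,h)$ \emph{admissible} if $h>0$ and $0<\alpha\le h+1$, so that no stepsize exceeds one.

\begin{algorithm}[ht]\caption{$Q$-Learning with Adaptive Stepsizes}\label{alg:Q}
\begin{algorithmic}[1]
\STATE \textbf{Input:} A deterministic $Q_1\in\mathbb R^d$ and an admissible pair $(\alpha,h)$.
\FOR{$k=1,2,\dots$}
\STATE Observe $(X_k,S_{k+1})$. Set $N_k(i)=\sum_{j\le k}\I\{X_j=i\}$ and $\eta_k(i)=\alpha\I\{X_k=i\}/(N_k(i)+h)$.
\STATE Set $Q_{k+1}(i)=(1-\eta_k(i))Q_k(i)+\eta_k(i)\big[\cR(i)+V_{Q_k}(S_{k+1})\big]$ for all $i$.
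\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Finite-Time Analysis}
Fix $q\ge2$, a relaxation time $\Gamma$, and a variance scale $B$. With $c_0$ a sufficiently large absolute constant, define
\begin{gather*}
\gamma=\frac\alpha\Gamma,\qquad L=q+\log d,\qquad \rho_k=\sqrt{\frac{(1+\alpha)BL}{\Dm k}},\qquad \hat\Gamma=\frac{\Gamma}{\min(1,\alpha)},\\
J=\spn(Q_1)+\frac{(1+\alpha)\hat\Gamma^2BL+h^2}{\Dm},\qquad K=\lceil c_0J\log J\rceil,\\
m_K=\spn(Q_1)+2\Gamma+\alpha d(1+\log K).
\end{gather*}

\begin{theorem}\label{thm:main}
Under Assumption \ref{as}, the iterates of Algorithm \ref{alg:Q} satisfy $\dist(Q_k)\le m_K$ for $k\le K$. For all $k\ge K$,
\[
\|\dist(Q_k)\|_{L^q}\le c\,m_K\Big(\frac{2K}{k}\Big)^{\gamma}+c\cdot
\begin{dcases}
\frac1{1-2\gamma}\Big(\frac Kk\Big)^\gamma,&\gamma<1/2,\\
\Big(1+\log\frac kK\Big)\Gamma\rho_k,&\gamma=1/2,\\
\frac{\gamma}{2\gamma-1}\,\Gamma\rho_k,&\gamma>1/2.
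\end{dcases}
\]
\end{theorem}

The proof is in Section \ref{sec:proof}. Under span contraction, the choices $q=2$ and $\alpha=h=H$ give
\[
\E[\spn(Q_k-Q^*)^2]\le\frac{c\,H^4\log d}{\Dm k}+\frac{c\,m_K^2K^2}{k^2}\qquad(k\ge K).
\]
By Markov's inequality, $\dist(Q_k)$ exceeds $e$ times the bound in Theorem \ref{thm:main} with probability at most $e^{-q}$. The algorithm does not depend on $q$.

The centered algorithm of \cite{chennanda} produces the same iterates up to additive constants. Moreover, $\|x-y\|_\infty\le2\spn(x-y)$ whenever $\max x+\min x=\max y+\min y=0$ \cite{chennanda}. Theorem \ref{thm:main} therefore improves their pointwise guarantee in the same way.

\begin{corollary}\label{co:sc}
Let $Q_1=0$, $\alpha=h=\gamma\Gamma$, and $\epsilon\in(0,1]$. Then $\|\dist(Q_k)\|_{L^q}\le\epsilon$ for all $k$ exceeding
\[
\frac{\Gamma^3BL}{\Dm}\Big(\frac c{\epsilon^2}+\frac{\tilde{\mathcal O}(d\Gamma)}\epsilon\Big)\ \text{ if }\gamma=1,
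\qquad
\frac{\Gamma^3BL}{\Dm}\Big(\frac{c\gamma}{\epsilon^2}+\frac{\tilde{\mathcal O}(1)}\epsilon\Big)\ \text{ if }\gamma=1+\log(d\Gamma).
\]
The hidden logarithms do not involve $\epsilon$. Under span contraction, $\Gamma^3B$ may be replaced by $2H^4$.
\end{corollary}
\begin{proof}
For $\gamma\ge1$, it suffices that $k\ge c\gamma\Gamma^3BL/(\Dm\epsilon^2)+2K(cm_K/\epsilon)^{1/\gamma}$. In both cases $K=\tilde{\mathcal O}(\Gamma^3BL/\Dm)$ and $m_K\le4\gamma d\Gamma\log K$. In the second case we also have $(\gamma d\Gamma)^{1/\gamma}\le e^2$.
\end{proof}

\section{The Tightness of the Bound}
Our lower bounds use a family of two-state MDPs in which all actions at one state are tied.

\begin{example}\label{ex}
Let $H\ge3$, let $A\ge2$ be an integer, and let $0<D\le1/(2A)$. The states are $0$ and $1$, the actions are $1,\dots,A$, and the behavior policy is uniform. At state $1$, every action has reward $-1$ and leads to state $0$ with probability $1/H$. At state $0$, every action has reward $0$. Action $1$ stays at state $0$, and each other action leads to state $1$ with probability
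\[
p_0=\frac{A}{A-1}\cdot\frac{AD}{H(1-AD)}\le\frac2H .
\]
Every transition probability into state $1$ lies in $[0,1-1/H]$, so $\cH$ is a span contraction with $\beta=1-1/H$. We have $d=2A$ and $\Dm=D(1,a)=D$. Also $r^*=0$, $Q^*(0,1)=0$, and $Q^*(1,a)=-H$ for all $a$.
\end{example}

\begin{theorem}\label{thm:lower}
Run Algorithm \ref{alg:Q} on Example \ref{ex} from $Q_1=0$.
\begin{enumerate}
\item[(1)] For every admissible $(\alpha,h)$, we have $\liminf_{k\to\infty}k^{\alpha/H}\E[\spn(Q_k-Q^*)]>0$.
\item[(2)] There is $k_0$, depending only on $(H,A,D)$, such that for every $k\ge k_0$ and every admissible $(\alpha,h)$,
\[
\sup_{j\ge k}\E[\spn(Q_j-Q^*)]\ge c\sqrt{\frac{H^4\log d}{\Dm k}} .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{ap:lower}. Part (1) shows that the exponent in the first case of Theorem \ref{thm:main} is exact, so the threshold $\alpha=H/2$ cannot be lowered. To interpret Part (2), define the sample complexity as the time from which the expected error stays below $\epsilon$. This is the quantity that Corollary \ref{co:sc} and \cite{chennanda} bound. For small $\epsilon$, its worst-case value under the best tuning is then $\Theta(H^4\log(d)/(\Dm\epsilon^2))$, even if $(\alpha,h)$ may depend on $\epsilon$.

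\section{Q-Learning with Minimax-Optimal Error}\label{sec:reshape}
The proof of Theorem \ref{thm:lower} shows that the error comes from maximizing over noisy tied entries. Reshaping the rewards with a first estimate of $Q^*$ makes this noise negligible. Algorithm \ref{alg:reshape} does so with $3k$ consecutive transitions and $\mathcal O(d)$ memory.

\begin{algorithm}[ht]\caption{$Q$-Learning with One Reshaping Step}\label{alg:reshape}
\begin{algorithmic}[1]
\STATE \textbf{Input:} An integer $k$ and a bound $\bar\kappa\ge\kappa$. Set $\alpha=h=10\bar\kappa^2$.
\STATE Run Algorithm \ref{alg:Q} from $0$ for $k$ transitions. Call the result $\bar Q$, and let $\bar V=V_{\bar Q}$.
\STATE Over the next $k$ transitions, let $\hat Q(i)$ be the average of $\cR(X_j)+\bar V(S_{j+1})$ over the visits to $i$. If there are none, set $\hat Q(i)=\bar Q(i)$.
\STATE Let $\delta=\spn(V_{\hat Q}-\bar V)$. Set $\cR'(s,a)=\hat Q(s,a)-\bar V(s)-g$, where $g$ is the constant for which $\max_a\cR'(s,a)\in[-\delta,\delta]$ for all $s$. Set $\cR''=\max\{\cR',-3\bar\kappa\delta\}$.
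\STATE Reset the counters and run Algorithm \ref{alg:Q} from $0$ for $k$ transitions with rewards $\cR''$. Call the result $Q''$.
\STATE \textbf{Output:} $Q^{\rm out}=\hat Q+Q''-\cR''$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:reshape}
Suppose that Assumption \ref{as} holds and that $\kappa<\infty$. There is a constant $C$, depending only on $(\bar\kappa,d,\Dm)$, such that
\[
\|\spn(Q^{\rm out}-Q^*)\|_{L^2}\le c\sqrt{\frac{\kappa^3\log d}{\Dm k}}+\frac Ck .
\]
\end{theorem}

The leading term involves the true $\kappa$, not the input $\bar\kappa$. The next result shows that no estimator has a smaller leading term in the worst case.

\begin{proposition}\label{prop:minimax}
Fix $(H,A,D)$ as in Example \ref{ex}. For all large $k$ and every estimator $\hat Q$ based on $k$ transitions under the uniform behavior policy, there is a two-state MDP with $A$ actions, contraction factor $1-1/H$, and $\Dm\ge D/2$ on which
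\[
\E[\spn(\hat Q-Q^*)]\ge c\sqrt{H^3\log(d)/(Dk)}.
\]
\end{proposition}

Both results are proved in Appendix \ref{ap:reshape}. Together with Corollary \ref{co:sc} and Theorem \ref{thm:lower}, they show that under span contraction Algorithm \ref{alg:Q} misses the minimax sample complexity by a factor of order exactly $H$.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
Define the global clock $t(m,n)=\alpha\sum_{l=m}^{n-1}1/l$, and note that $t(m,n)\ge\alpha\log(n/m)$. For $m\ge K$, the quantity
\[
\varepsilon_m:=\hat\Gamma\rho_m\sqrt{\log m}\le\sqrt{J\log(m)/m}
\]
is decreasing in $m$. By taking $c_0$ large, we may assume that it is below any prescribed absolute constant.

As observed in \cite{chennanda}, one update raises the largest entry of $Q_k$, or lowers the smallest, by at most $\eta_k(X_k)$. Hence
\begin{equation}\label{eq:crude}
\spn(Q_k)\le\spn(Q_1)+\min\{k,\ \alpha d(1+\log k)\}.
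\end{equation}
With Proposition \ref{prop:param} (1), this proves the claim for $k\le K$.

We will use two standard facts. The first is Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $e^y$ with probability at most $e^{-y}$. The second follows by integrating the tail: for $Y\ge0$,
\begin{equation}\label{eq:tail}
\PP(Y>ax)\le4e^{-qx}\ \text{ for all }x\ge1\quad\Longrightarrow\quad\|Y\|_{L^q}\le3a.
\end{equation}

\subsection{Synchronizing the Local Clocks}
The next lemma controls both the transition noise and the visit counts. It says that subtracting a telescoping quadratic term compensates for the variance of a martingale increment.

\begin{lemma}\label{le:tilt}
Let $W\in[0,B]$ be a random variable. Let $w\in[0,B]$ and $g\ge0$ satisfy $\E W\ge w-g$. For $\sigma=\pm1$ and $0<\lambda\le1/(2B)$, set
\[
\zeta=\sigma(W-\E W)-\lambda(W^2-w^2)-2\lambda Bg .
\]
Then $\E e^{y\zeta}\le1$ for all $0\le y\le\lambda/4$.
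\end{lemma}

\begin{lemma}\label{le:count}
For every pair $i$, all integers $u,n\ge1$, and every $y\ge1$, with probability at least $1-2e^{-y}$,
\[
\max_{j\le n}\Big|\sum_{l=u}^{u+j-1}\big(\I\{X_l=i\}-D(i)\big)\Big|\le6\sqrt{BD(i)ny}+10By .
\]
\end{lemma}

Lemma \ref{le:count} is a maximal Bernstein inequality, valid from any initial state; see \cite{paulin} for related bounds. Let $\theta=\min(1,\alpha)/8$. We call an integer interval $[u,v]$ a \emph{block} if $K\le u<v$ and $t(u,v)\le\theta$. On a block, the local clock of the pair $i$ is $T_j(i)=\sum_{l=u}^{j-1}\eta_l(i)$.

\begin{lemma}\label{le:clock}
For every block there is a random variable $Y\ge0$ with $\|Y\|_{L^q}\le60\rho_u$ such that the event $\cE=\{Y\le30\rho_u\sqrt{\log u}\}$ has probability at least $1-4u^{-2q}$. On $\cE$, for all $i$ and all $j\in[u,v]$,
\[
|T_j(i)-t(u,j)|\le2Y,\qquad T_j(i)\le\frac14,\qquad \eta_j(i)\le\frac{2\rho_u^2}{BL}.
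\]
\end{lemma}
These three lemmas are proved in Appendix \ref{ap:aux}.

\subsection{Tracking the Bellman Flow}
\begin{proposition}\label{prop:track}
If $K\le m\le n$ and $t(m,n)\le2\Gamma$, then
\[
\big\|\spn\big(Q_n-\Phi_{t(m,n)}(Q_m)\big)\big\|_{L^q}\le c\,\hat\Gamma\rho_m+c\,\varepsilon_m\|\dist(Q_m)\|_{L^q}.
\]
\end{proposition}

We prove this proposition in four steps.

\paragraph{Step One: A Lyapunov Function with a Quadratic Correction.}
Let $\delta=\dist(Q_m)$, and choose $Q^\circ\in\cQ$, as a function of $Q_m$, with $\spn(Q_m-Q^\circ)=\delta$. Let $U$ be as in Lemma \ref{le:flow} (2), so that $0\le U\le\min(B,4\Gamma)$. Put $\rho=\rho_m$, $\lambda=\rho/B\le1/(2B)$, and $y_j=\Phi_{t(m,j)}(Q_m)$. All of these are $\cF_m$-measurable. Define
\[
\Psi_j=\sum_{\sigma=\pm1}\max_{s,a}\big[\sigma(Q_j-y_j)(s,a)+\lambda U(s)^2\big].
\]
Since $0\le\lambda U^2\le4\Gamma\rho$, we have
\begin{equation}\label{eq:psi}
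2\spn(Q_j-y_j)\le\Psi_j\le2\spn(Q_j-y_j)+8\Gamma\rho .
\end{equation}
Each step advances the global clock by at most $\alpha/m\le\theta/2$. Thus $[m,n]$ can be cut into at most $1+4\Gamma/\theta\le33\hat\Gamma$ blocks. Since $\Psi_m\le8\Gamma\rho$, Minkowski's inequality reduces the proposition to showing that, for each of these blocks $[u,v]$,
\begin{equation}\label{eq:block}
\|(\Psi_v-\Psi_u)^+\|_{L^q}\le c\rho\big(1+\sqrt{\log m}\,\|\delta\|_{L^q}\big).
\end{equation}

\paragraph{Step Two: Reading the Flow at Local Times.}
Fix a block and work on the event $\cE$ of Lemma \ref{le:clock}. There, all stepsizes are at most $\bar\eta:=2\rho^2/(BL)$. Write $x(t)=\Phi_t(y_u)$, so that $y_j=x(t(u,j))$, and put $\ell=1+2\delta$. By Lemma \ref{le:flow} (1), $x$ is $\ell$-Lipschitz in $\|\cdot\|_\infty$. Consequently $\cH(x)$ is $\ell$-Lipschitz and $\dot x$ is $2\ell$-Lipschitz. Define
\[
E_j(i)=Q_j(i)-x_i(T_j(i)),\qquad\text{so that}\qquad\|E_j-(Q_j-y_j)\|_\infty\le2\ell Y .
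\]
Only the coordinate $i=X_j$ of $E_j$ changes at step $j$. For this coordinate, with $\eta=\eta_j(i)$, Taylor's formula gives
\[
x_i(T_{j+1}(i))=(1-\eta)x_i(T_j(i))+\eta\big[\cH(y_j)(i)+e_j\big],\qquad|e_j|\le\ell(\bar\eta+2Y).
\]
Subtracting this from the update of $Q_j$ yields
\[
E_{j+1}(i)=(1-\eta)E_j(i)+\eta\big[(V_{Q_j}-V_{y_j})(S_{j+1})+\xi_j+\xi_j'-e_j\big],
\]
where
\[
\xi_j=p_{X_j}U-U(S_{j+1}),\qquad \xi_j'=(V_{y_j}-V_{Q^\circ})(S_{j+1})-p_{X_j}(V_{y_j}-V_{Q^\circ}).
\]
Fix $\sigma=\pm1$, and let $G_j(s,a)=\sigma E_j(s,a)+\lambda U(s)^2$. For every state $s'$,
\[
\sigma(V_{Q_j}-V_{y_j})(s')\le\max_a\sigma(Q_j-y_j)(s',a)\le\max G_j-\lambda U(s')^2+2\ell Y .
\]
It follows that, for all $i$,
\begin{equation}\label{eq:G}
G_{j+1}(i)\le(1-\eta_j(i))G_j(i)+\eta_j(i)\big[\max G_j+b+\zeta_j^\sigma+\sigma\xi_j'\big],
\end{equation}
where $b=4\rho+\ell(\bar\eta+4Y)$ and
\[
\zeta_j^\sigma=\sigma\xi_j-\lambda\big(U(S_{j+1})^2-U(S_j)^2\big)-4\lambda B .
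\]

\paragraph{Step Three: Bounding the Noise.}
Let $\Pi_j(i)=\prod_{l=u}^{j-1}(1-\eta_l(i))$. On the whole probability space, set $w_l(i)=\eta_l(i)/\Pi_{l+1}(i)$ if $T_{l+1}(i)\le1/4$ and $\eta_l(i)\le\bar\eta$, and set $w_l(i)=0$ otherwise. These weights are $\cF_l$-measurable. Since $\Pi_j\ge1-T_j$, they satisfy $w_l(i)\le2\bar\eta$, $\sum_lw_l(i)\le1/3$, and $\sum_lw_l(i)^2\le\bar\eta$. Define the nonnegative variables
\[
Z=\max_{\sigma,\,i,\,u\le j\le v}\ \sum_{l=u}^{j-1}w_l(i)\zeta_l^\sigma,\qquad
Z'=\max_{i,\,u\le j\le v}\Big|\sum_{l=u}^{j-1}w_l(i)\xi_l'\Big| .
\]
By Lemma \ref{le:flow} (2), Lemma \ref{le:tilt} applies conditionally on $\cF_l$ with $W=U(S_{l+1})$, $w=U(S_l)$, and $g=2$. Hence $\exp\big(\frac{\lambda}{8\bar\eta}\sum_lw_l(i)\zeta_l^\sigma\big)$ is a supermartingale. Since $8\bar\eta L/\lambda=16\rho$, Ville's inequality gives
\[
\PP(Z>16\rho x)\le2de^{-Lx}\le2e^{-qx}\qquad(x\ge1).
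\]
Given $\cF_l$, the variable $\xi_l'$ is centered and lies in an interval of length $2\delta$. By Hoeffding's lemma, $\exp\big(\nu\sum_lw_l(i)\xi_l'-\frac{\nu^2\delta^2}2\sum_lw_l(i)^2\big)$ is a supermartingale for every $\cF_m$-measurable $\nu$. Optimizing over $\nu$ in Ville's inequality gives
\[
\PP\big(Z'>\delta\sqrt{2\bar\eta Lx}\ \big|\ \cF_m\big)\le2e^{-qx}\qquad(x\ge1).
\]
As $\sqrt{2\bar\eta L}\le2\rho$, we conclude from \eqref{eq:tail} that
\begin{equation}\label{eq:Z}
\|Z\|_{L^q}\le48\rho,\qquad\|Z'\|_{L^q}\le6\rho\|\delta\|_{L^q}.
\end{equation}

\paragraph{Step Four: A Maximum Principle.}
On $\cE$, no weight is truncated and $\Pi_j(i)\ge3/4$. Let $M=\max_iG_u(i)$ and $\bar G=\max_{i,\,u\le j\le v}G_j(i)$. Unrolling \eqref{eq:G} and using $\Pi_j(i)\sum_{l=u}^{j-1}w_l(i)=1-\Pi_j(i)$, we obtain
\[
G_j(i)\le\Pi_j(i)M+(1-\Pi_j(i))(\bar G+b)+Z+Z' .
\]
Therefore $\bar G-M\le\frac14(\bar G-M+b)+Z+Z'$, which implies $\bar G-M\le b+2Z+2Z'$. We sum over $\sigma$ and return to the global clock at time $v$. This gives, on $\cE$,
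\[
\Psi_v-\Psi_u\le2(b+2Z+2Z'+2\ell Y)\le c\big(\rho+Y+Z+Z'+\delta\rho\sqrt{\log m}\big).
\]
Here we used $\bar\eta\le\rho$ and the bound $\delta Y\le30\delta\rho\sqrt{\log m}$, which holds on $\cE$.

Off $\cE$, we use \eqref{eq:crude}, \eqref{eq:psi}, and $\spn(y_v)\le\spn(Q_m)+4\Gamma$. Since $v\le2u$ and $\spn(Q_1)+\Gamma\le J\le u$, these give $\Psi_v\le cu$. The contribution of $\cE^c$ to the $L^q$ norm is thus at most $cu\,\PP(\cE^c)^{1/q}\le c/u\le c\rho$. Combining this with \eqref{eq:Z} and Lemma \ref{le:clock} proves \eqref{eq:block}, and hence Proposition \ref{prop:track}.\qed

\subsection{Solving the Recursion}
Let $k_r=\min\{n\ge K:t(K,n)\ge r\Gamma\}$ and $a_r=\|\dist(Q_{k_r})\|_{L^q}$. Then $a_0\le m_K$, and $|t(k_r,k_{r+1})-\Gamma|\le2\alpha/k_r\le\rho_{k_r}$. By the definition of $\Gamma$ and Lemma \ref{le:flow} (1), the flow over this window multiplies the distance to $\cQ$ by at most $e^{-1}+2\rho_{k_r}$. Proposition \ref{prop:track} now gives
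\begin{equation}\label{eq:rec}
a_{r+1}\le e^{-1}(1+\omega_r)a_r+c\hat\Gamma\rho_{k_r},\qquad\omega_r=c\,\varepsilon_{k_r}.
\end{equation}
Since $t(K,n)\le\alpha\log(2n/K)$, we have $k_r\ge Ke^{r/\gamma}/2$. Therefore
\begin{equation}\label{eq:decay}
\rho_{k_r}\le2\rho_Ke^{-r/(2\gamma)},\qquad\varepsilon_{k_r}\le2\varepsilon_Ke^{-r/(4\gamma)}.
\end{equation}
For large $c_0$, this yields $\omega_r\le\frac18e^{-r/(4\gamma)}$, and so $\prod_r(1+\omega_r)\le e^{(1+4\gamma)/8}\le2^{\gamma+1}$.

Given $k\ge K$, let $R=\lfloor t(K,k)/\Gamma\rfloor$. Then $k_R\le k$ and $e^{-R}\le e(K/k)^\gamma$. On the final window $[k_R,k]$, the flow does not increase the distance, so Proposition \ref{prop:track} gives $\|\dist(Q_k)\|_{L^q}\le2a_R+c\hat\Gamma\rho_{k_R}$. Iterating \eqref{eq:rec}, we arrive at
\[
\|\dist(Q_k)\|_{L^q}\le c\,m_K\Big(\frac{2K}k\Big)^\gamma+c\,\Sigma,\qquad
\Sigma=\hat\Gamma\sum_{r=0}^R\rho_{k_r}e^{-(R-r)}\min\big\{2^{\gamma+1},e^{(R-r)/8}\big\}.
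\]
If $\gamma<1/2$, then \eqref{eq:decay} and $\hat\Gamma\rho_K\le1$ give $\Sigma\le ce^{-R}/(1-2\gamma)$.

If $\gamma\ge1/2$, then $\alpha\ge1/2$ and $\hat\Gamma\le2\Gamma$. Moreover, $t(k_r,k)\le(R-r+1)\Gamma$ implies $\rho_{k_r}\le\rho_ke^{(R-r+1)/(2\gamma)}$. There are three subcases.
\begin{itemize}
\item For $\gamma=1/2$, we get $\Sigma\le c(R+1)\Gamma\rho_k$, where $R\le\frac12\log(2k/K)$.
\item For $1/2<\gamma\le1$, the first entry of the minimum gives $\Sigma\le c\gamma\Gamma\rho_k/(2\gamma-1)$.
\item For $\gamma>1$, the second entry gives $\Sigma\le c\Gamma\rho_k$.
\end{itemize}
This completes the proof of Theorem \ref{thm:main}.\qed

\section{Conclusion}
Under span contraction, we have identified the worst-case sample complexity of average-reward $Q$-learning with adaptive stepsizes, its exact stepsize threshold, and its gap to the minimax rate. The upper bound extends to every finite MDP that the behavior policy explores.

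Two questions remain open.
\begin{enumerate}
\item[(1)] The lower bounds and Theorem \ref{thm:reshape} concern the leading term as $\epsilon\to0$. We have not quantified $k_0$ or optimized $C$, so the improvement over the variance-reduced method of \cite{targeted} is for small $\epsilon$ only. We also do not show that the logarithm at $\gamma=1/2$ is necessary.
\item[(2)] Theorem \ref{thm:lower} establishes tightness when $\Gamma$ and $B$ are of the same order. In terms of $\kappa$ alone, Proposition \ref{prop:param} gives only $\Gamma^3B=\mathcal O(\kappa^7)$ for Algorithm \ref{alg:Q}, and we do not claim that this power is optimal.
\end{enumerate}

\begin{thebibliography}{99}\small
\bibitem{abounadi} Abounadi, J., Bertsekas, D., and Borkar, V.~S. (2001). Learning algorithms for Markov decision processes with average cost. \emph{SIAM J. Control Optim.}, 40(3):681--698.
\bibitem{azar} Azar, M.~G., Munos, R., and Kappen, H.~J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 91(3):325--349.
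\bibitem{borkar} Borkar, V.~S. (2008). \emph{Stochastic Approximation: A Dynamical Systems Viewpoint}. Cambridge University Press.
\bibitem{chennanda} Chen, Zaiwei and Nanda, P. (2025). From set convergence to pointwise convergence: Finite-time guarantees for average-reward Q-learning with adaptive stepsizes. arXiv:2504.18743.
\bibitem{lazy} Chen, Zijun, Chen, Zaiwei, Si, N., and Wang, S. (2026). Achieving $\varepsilon^{-2}$ dependence for average-reward Q-learning with a new contraction principle. arXiv:2601.21301.
\bibitem{targeted} Chen, Zijun, Wang, S., Chen, Zaiwei, and Si, N. (2026). Minimax-optimal average-reward RL via $\lambda$-targeted Q-learning. arXiv:2612.46828.
\bibitem{csv} Cominetti, R., Soto, J.~A., and Vaisman, J. (2014). On the rate of convergence of Krasnosel'ski\u{\i}--Mann iterations and their connection with sums of Bernoullis. \emph{Israel J. Math.}, 199:757--772.
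\bibitem{hall} Hall, P. and Heyde, C.~C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\bibitem{kar} Kar, A., Chandak, S., Singh, R., and Bhatnagar, S. (2026). $O(1/n)$ convergence rate for RVI Q-learning. arXiv:2611.07676.
\bibitem{li} Li, G., Cai, C., Chen, Y., Wei, Y., and Chi, Y. (2024). Is Q-learning minimax optimal? A tight sample complexity analysis. \emph{Operations Research}, 72(1):222--236.
\bibitem{syncminimax} Minimax convergence rates for synchronous RVI Q-learning in weakly communicating MDPs (2026). arXiv:2612.38720.
\bibitem{paulin} Paulin, D. (2015). Concentration inequalities for Markov chains by Marton couplings and spectral methods. \emph{Electron. J. Probab.}, 20:1--32.
\bibitem{peng} Peng, Y. (2026). Hitting-time bounds for asynchronous Q-learning. arXiv:2610.13901.
\bibitem{puterman} Puterman, M.~L. (2014). \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley.
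\bibitem{hasselt} van Hasselt, H. (2010). Double Q-learning. \emph{Advances in Neural Information Processing Systems}, 23.
\bibitem{wainwright} Wainwright, M.~J. (2019). Variance-reduced Q-learning is minimax optimal. arXiv:1906.04697.
\bibitem{wan} Wan, Y., Yu, H., and Sutton, R.~S. (2024). On convergence of average-reward Q-learning in weakly communicating Markov decision processes. arXiv:2408.16262.
\bibitem{watkins} Watkins, C.~J. and Dayan, P. (1992). Q-learning. \emph{Machine Learning}, 8:279--292.
\bibitem{zurek} Zurek, M. and Chen, Y. (2026). Optimal model-free learning in average-reward MDPs via Bellman sharpness. arXiv:2612.02786.
\end{thebibliography}

\appendix
\begin{center}{\LARGE\bfseries Appendices}\end{center}

\section{Proofs of the Supporting Results for Theorem \ref{thm:main}}
\subsection{Proof of Lemma \ref{le:flow}}\label{ap:flow}
The flow satisfies
\begin{equation}\label{eq:mild}
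x(t)=e^{-t}x(0)+\int_0^te^{-(t-u)}\cH(x(u))\,du .
\end{equation}
By Gr\"onwall's inequality, $\Phi_t$ is nonexpansive in $\spn(\cdot)$. Since $\Phi_t(Q^\circ)=Q^\circ+tr^*\one$, we get $\spn(x(t)-Q^\circ)\le\delta$. By \eqref{eq:linear}, $\dot x-r^*\one=(P^{\pi'}-I)(x-Q^\circ)$, whose entries are at most $2\delta$ in absolute value. This proves (1). Part (2) follows from $\spn(V_{Q^\circ})\le\spn(Q^\circ)$ and
\[
p_{(s,a)}V_{Q^\circ}=Q^\circ(s,a)-\cR(s,a)+r^*\le V_{Q^\circ}(s)+2.
\]

\subsection{Proof of Proposition \ref{prop:param}}\label{ap:param}
We first show that an error bound $\dist(Q)\le\kappa_0\spn(\cH(Q)-Q)$, with $\kappa_0\ge1$, makes every $\Gamma\ge10\kappa_0^2$ a relaxation time. Let $F$ be a nonexpansive self-map of a convex set of diameter $\Delta$ in a normed space. The main theorem of \cite{csv} implies that the iteration $x_{j+1}=(1-a)x_j+aF(x_j)$ satisfies $\|F(x_n)-x_n\|\le\Delta/\sqrt{3na(1-a)}$. Apply this to $\cH$ on $\mathbb R^d/\mathbb R\one$, restricted to the ball of radius $\dist(Q)$ around a solution nearest to $Q$. Taking $a=t/n$ and $n\to\infty$ gives $\dist(\Phi_t(Q))\le2\kappa_0\dist(Q)/\sqrt{3t}$. The claim follows because $2/\sqrt{30}<e^{-1}$.

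(1) Such an error bound holds, with some finite $\kappa_0$, in every finite weakly communicating MDP; see \cite{kar} and \cite[Proposition 4.2]{zurek}. Hence a finite $\Gamma$ exists. By Lemma \ref{le:flow} (2), $U(S_j)+2j$ is a submartingale. Stopping it at a zero of $U$ bounds $U$ by twice the largest expected hitting time of $\{S_k\}$. Thus $\spn(\cdot)$ is bounded on $\cQ$, and a finite $B$ exists.

Let $\Phi^0$ be the flow with zero rewards. It is positively homogeneous, and \eqref{eq:mild} gives $\|\Phi_t(Q)-\Phi^0_t(Q)\|_\infty\le t$. Since $\dist-\spn$ is bounded, applying the definition of $\Gamma$ to $nQ^\circ$ and letting $n\to\infty$ gives $\spn(\Phi^0_\Gamma(Q^\circ))\le e^{-1}\spn(Q^\circ)$. Therefore
\[
\spn(Q^\circ)=\spn(\Phi_\Gamma(Q^\circ))\le e^{-1}\spn(Q^\circ)+\Gamma,
\]
and so $\spn(Q^\circ)\le2\Gamma$.

(2) Let $P'$ be the state transition matrix of a policy $\pi'$, let $T$ be its averaging time, and let $\bar P=T^{-1}\sum_{t<T}(P')^t$. Then $\spn(\bar Pv)\le\spn(v)/2$ and $\spn(v-\bar Pv)\le\frac{T-1}2\spn(v-P'v)$. Hence $\spn(v)\le(T-1)\spn(v-P'v)$. Given $x\in\mathbb R^d$, take $v(s)=\sum_a\pi'(a\mid s)x(s,a)$. Then $\spn(v-P'v)\le\spn(x-P^{\pi'}x)$ and $x=(x-P^{\pi'}x)+Pv$. It follows that $\spn(x)\le T\spn(x-P^{\pi'}x)$, so $\kappa\le t_{\rm avg}$.

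Inequality \eqref{eq:sharp} follows from \eqref{eq:linear} with $Q'=Q^*$, and it gives the claim on $\Gamma$. Taking $Q=0$ gives $\spn(Q^*)\le\kappa$. Finally, \eqref{eq:poisson} gives $\|U_i\|_\infty=2\spn(U_i)\le\kappa$.

(3) Applying the contraction to $Q(s,a)=v(s)$ and to $0$ gives $\spn(Pv)\le\beta\spn(v)$. Hence $\spn(P^{\pi'}x)\le\beta\spn(x)$, so $\kappa\le H$, and $B=2H$ is valid by (2). By \eqref{eq:mild} and Gr\"onwall's inequality, $\Phi_t$ contracts $\spn(\cdot)$ by the factor $e^{-t/H}$.

\subsection{Proofs of Lemmas \ref{le:tilt}, \ref{le:count}, and \ref{le:clock}}\label{ap:aux}
\begin{proof}[Proof of Lemma \ref{le:tilt}]
We have $(\E W)^2-w^2\ge2w(\E W-w)\ge-2Bg$, so $\E\zeta\le-\lambda\Var W$. As a function of $W\in[0,B]$, $\zeta$ is $2$-Lipschitz. Hence $\Var\zeta\le4\Var W$ and $y|\zeta-\E\zeta|\le1$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we get $\E e^{y\zeta}\le\exp((4y^2-y\lambda)\Var W)\le1$.
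\end{proof}

\begin{proof}[Proof of Lemma \ref{le:count}]
By \eqref{eq:poisson}, the sum in question differs by at most $B$ from $\sum_l[(P^\pi U_i)(X_l)-U_i(X_{l+1})]$. Apply Lemma \ref{le:tilt} with $W=U_i(X_{l+1})$, $w=U_i(X_l)$, and $g=D(i)$, and then apply Ville's inequality for both signs. The quadratic terms telescope. Thus, with probability at least $1-2e^{-y}$, the maximum is at most
\[
B+\lambda B^2+2\lambda BD(i)n+4y/\lambda .
\]
Now choose $\lambda=\min\{1/(2B),\sqrt{y/(BD(i)n)}\}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:clock}]
Since $\log(v/u)\le\theta/\alpha\le1/8$, we have $v\le2u$ and $v-u\le u/\alpha$. Let $Y$ be the maximum, over $i$ and $j\in[u,v]$, of the two quantities
\[
\Big|\frac{N_j(i)+h}{jD(i)}-1\Big|\qquad\text{and}\qquad\frac\alpha{uD(i)}\Big|\sum_{l=u}^{j-1}\big(\I\{X_l=i\}-D(i)\big)\Big| .
\]
Since $u\Dm\ge h^2$, we have $h/(u\Dm)\le\rho_u$. Applying Lemma \ref{le:count} twice with $y=Lx$, we get
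\[
\PP\big(Y>10\rho_u\sqrt x+10\rho_u^2x\big)\le4de^{-Lx}\le4e^{-qx}\qquad(x\ge1).
\]
The moment bound follows from \eqref{eq:tail}. The bound on $\PP(\cE)$ follows by taking $x=2\log u$.

On $\cE$ we have $Y\le1/16$, provided that $c_0$ is large. Thus $\eta_l(i)$ equals $\alpha\I\{X_l=i\}/(lD(i))$ times a factor within $2Y$ of $1$. This gives the bound on $\eta_l(i)$. Summation by parts with the decreasing weights $u/l\le1$ shows that $\sum_{l=u}^{j-1}\alpha\I\{X_l=i\}/(lD(i))$ is within $Y$ of $t(u,j)$. Therefore
\[
|T_j(i)-t(u,j)|\le Y+2Y(1/8+Y)\le2Y,
\]
and $T_j(i)\le1/8+2Y\le1/4$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{ap:lower}
By induction, $Q_j\le0$ and $Q_j(0,1)=0$ for all $j$, so $V_{Q_j}(0)=0$. Define $x_j\in\mathbb R^A$ by $x_j(a)=Q_j(1,a)+H$. Then $x_1=H\one$, $x_j\le H\one$, and $\|x_j\|_\infty\le2\spn(Q_j-Q^*)$. With $I_j=\I\{S_{j+1}=0\}$, the update reads
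\begin{equation}\label{eq:x}
x_{j+1}(a)=x_j(a)+\eta_j(1,a)\big[(1-I_j)\max x_j-x_j(a)+HI_j-1\big].
\end{equation}
Since $\log d\le2\log A$, it suffices to prove Part (2) with $\log A$ in place of $\log d$.

\subsection{Small Stepsizes Retain the Initial Error}
By \eqref{eq:x}, $\E[x_{j+1}(a)\mid\cF_j]\ge(1-\eta_j(1,a)/H)x_j(a)$. Hence $x_j(a)/\prod_{l<j}(1-\eta_l(1,a)/H)$ is a submartingale. Since $(1,a)$ is visited at most $k$ times before time $k$, we obtain
\[
\E|x_k(a)|\ge H\prod_{l=1}^k\Big(1-\frac{\alpha}{H(l+h)}\Big).
\]
This proves Part (1). If $\alpha\le H/4$, the right-hand side is at least $H(ek)^{-1/3}$, which proves Part (2) in this case.

Next, let $\eta_*=H/(8Dk)$, and suppose that $\alpha>H/4$ and $\alpha/(Dk+h)\le\eta_*$. Then $h\ge Dk$, so every stepsize is at most $2\eta_*$. The bracket in \eqref{eq:x} is at least $-1$, and $\E N_k(1,a)\le Dk+2H$ by \eqref{eq:poisson}. For large $k$, it follows that $\E x_k(a)\ge H-2\eta_*(Dk+2H)\ge H/2$. Part (2) holds in this case as well.

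\subsection{Large Stepsizes Accumulate Overestimation}
It remains to treat $\alpha>H/4$ and $\alpha/(Dk+h)>\eta_*$. Let $m>k$ be the first integer with $\alpha/(Dm+h)\le\eta_*$. Since $\alpha/\eta_*>2Dk$, we have
\[
b_j:=\frac{D\alpha}{Dj+h}\in\Big[\frac H{16k},\frac H{8k}\Big]\qquad\text{for }m\le j\le m+k .
\]
All time indices below lie in this window. The symbols $\mathcal O$ and $o$ refer to $k\to\infty$. They may depend on $(H,A,D)$, but are uniform in $(\alpha,h)$ and in the time indices. Let $\varepsilon=\max_j\E\|x_j\|_\infty$. We may assume that $\varepsilon\le H^2\sqrt{\log(A)/(Dk)}$, since otherwise there is nothing to prove.

\paragraph{Step One: Averaging.}
Put $\chi_j(a)=\I\{X_j=(1,a)\}/D$, and define
\[
u_j(a)=b_j\chi_j(a)(HI_j-1),\qquad\phi_j(x)(a)=\chi_j(a)\big[(1-I_j)\max x-x(a)\big].
\]
The vectors $u_j$ are martingale differences of size $\mathcal O(1/k)$. For fixed $x$, the stationary mean of $\phi_j(x)$ is $\phi(x)=\beta(\max x)\one-x$. Define $r_j$ by
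\begin{equation}\label{eq:avg}
x_{j+1}=x_j+b_j\phi(x_j)+u_j+r_j .
\end{equation}
We claim that
\begin{equation}\label{eq:rem}
\max_j\E\Big\|\sum_{l=m}^{j-1}r_l\Big\|_\infty=\mathcal O(k^{-3/4}).
\end{equation}
In coordinates, \eqref{eq:x} says that $x_{j+1}-x_j=(1+e_j)(b_j\phi_j(x_j)+u_j)$, where $e_j(a)=(Dj+h)/(N_j(1,a)+h)-1$ is $\cF_j$-measurable. Apply Lemma \ref{le:count} with $n=2m$ and $y=m^{1/4}$. It shows that, for large $k$, all $|e_j(a)|$ are at most $k^{-1/4}$ outside an event of probability $2A\exp(-m^{1/4})$. The iterates are always $\mathcal O(m)$. We may therefore clip $e_j$ to $[-k^{-1/4},k^{-1/4}]$ in this identity, at a total cost of $o(1/k)$ in $L^1$.

After clipping, the partial sums of $e_jb_j\phi_j(x_j)$ are $\mathcal O(k^{-1/4}\varepsilon)$ in $L^1$. Those of the martingale differences $e_ju_j$ are $\mathcal O(k^{-3/4})$ in $L^2$. It remains to treat $b_j(\phi_j(x_j)-\phi(x_j))$.

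Cut the window into stretches of $\lceil\sqrt k\rceil$ steps. Within a stretch starting at $j_0$, the identity above gives $\E\|x_j-x_{j_0}\|_\infty=\mathcal O(k^{-3/4})$. Since $\phi_j$ and $\phi$ are $\mathcal O(1)$-Lipschitz, replacing $x_j$ by $x_{j_0}$ in every stretch costs $\mathcal O(k^{-3/4})$ in total. The chain $(X_j,S_{j+1})$ mixes geometrically. Hence, given $\cF_{j_0}$, a partial sum of $b_j(\phi_j(x_{j_0})-\phi(x_{j_0}))$ within the stretch has root mean square $\mathcal O(k^{-3/4})\|x_{j_0}\|_\infty$. The $\mathcal O(\sqrt k)$ stretches together contribute $\mathcal O(k^{-1/4}\varepsilon)=\mathcal O(k^{-3/4})$. This proves \eqref{eq:rem}.

\paragraph{Step Two: The Tied Entries Spread Out.}
Let $\bar x$ denote the mean of the entries of $x$, and let $\psi(x)=\max x-\bar x\ge0$. Put $\Pi_{l,j}=\prod_{n=l}^{j-1}(1-b_n)$. Modulo multiples of $\one$, equation \eqref{eq:avg} gives
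\[
x_j\equiv\Pi_{m,j}x_m+W_j+\sum_{l=m}^{j-1}\Pi_{l+1,j}r_l,\qquad W_j=\sum_{l=m}^{j-1}\Pi_{l+1,j}u_l .
\]
By \eqref{eq:rem} and summation by parts, the sum involving $r_l$ is $\mathcal O(k^{-3/4})$ in $L^1$.

Let $j\ge m+k/2$. Each $u_l$ has at most one nonzero entry, so the predictable covariance of $W_j$ is diagonal. By geometric mixing, each diagonal entry is within $\mathcal O(k^{-3/2})$ in $L^2$, conditionally on $\cF_m$, of
\[
s_j^2=\frac{H-1}{D}\sum_{l=m}^{j-1}\Pi_{l+1,j}^2b_l^2\ \ge\ \frac{H-1}D\cdot\frac H{16k}\cdot\frac{1-\Pi_{m,j}^2}2\ \ge\ \frac{cH^2}{Dk}.
\]
Here we used $\Pi_{l+1,j}^2-\Pi_{l,j}^2\le2b_l\Pi_{l+1,j}^2$ and $\Pi_{m,j}\le e^{-H/32}$.

The increments of $W_j/s_j$ are $\mathcal O(k^{-1/2})$. By the martingale central limit theorem \cite[Corollary 3.1]{hall}, its conditional law given $\cF_m$ converges to that of a standard Gaussian vector $\mathcal N\in\mathbb R^A$. This holds along every sequence of choices of $(\alpha,h,j,X_m)$ with $k\to\infty$, and the second moments are bounded. The convergence therefore holds uniformly in the $1$-Wasserstein distance.

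The function $y\mapsto\E\psi(y+s_j\mathcal N)$ is convex, and it is invariant under permutations and under adding constants. It is thus minimized at $y=0$, where it equals $s_j\E\max_a\mathcal N(a)\ge cs_j\sqrt{\log A}$. Since $\psi$ is Lipschitz, for large $k$ we obtain
\begin{equation}\label{eq:spread}
\E\psi(x_j)\ge cH\sqrt{\log(A)/(Dk)}\qquad(m+k/2\le j\le m+k).
\end{equation}

\paragraph{Step Three: The Spread Becomes a Bias.}
The mean of the entries of $\phi(x)$ is $\psi(x)-(\max x)/H$. Average \eqref{eq:avg} over the actions, sum over the window, and take expectations. This gives
\[
2\varepsilon\ge\E\bar x_{m+k}-\E\bar x_m\ge\sum_{j=m}^{m+k-1}b_j\E\psi(x_j)-\frac\varepsilon8-\mathcal O(k^{-3/4}).
\]
By \eqref{eq:spread}, the sum is at least $cH^2\sqrt{\log(A)/(Dk)}$. For large $k$, it follows that $\varepsilon\ge cH^2\sqrt{\log(A)/(Dk)}$. Since the window lies after time $k$, Part (2) follows.\qed

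\section{Proofs of the Results in Section \ref{sec:reshape}}\label{ap:reshape}
\subsection{Proof of Theorem \ref{thm:reshape}}
Here $\mathcal O(\cdot)$ may depend on $(\bar\kappa,d,\Dm)$. All vectors in the algorithm are bounded by a polynomial in $k$, so we may assume that $k$ is large. By Proposition \ref{prop:param} (2) and Theorem \ref{thm:main} with $\gamma=1$, a run of Algorithm \ref{alg:Q} has error $\mathcal O(k^{-1/2})$ in $L^2$, uniformly over rewards in $[-1,1]$.

Let $n=\Dm k/2$. By Lemma \ref{le:count}, every pair is visited at least $n$ times in Line 3, except on an event whose probability is exponentially small in $k$. This event contributes $\mathcal O(1/k)$ to each $L^2$ norm below, so we argue on its complement.

\paragraph{The Error in Line 3.}
Write $z=\hat Q-\cH(\bar Q)=z_1+z_2$. Here $z_1$ and $z_2$ are the errors of the empirical averages of $V_{Q^*}$ and of $\bar V-V_{Q^*}$, respectively. Condition on the first run. Orthogonality of martingale differences bounds the root mean square of $\|z_2\|_\infty$ by $\mathcal O(k^{-1/2})\spn(\bar Q-Q^*)$. Hence $\|z_2\|_\infty=\mathcal O(1/k)$ in $L^2$. In the same way, $\|z_1\|_\infty=\mathcal O(k^{-1/2})$ in $L^2$. Consequently,
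\[
\delta\le\|z\|_\infty+2\spn(\bar Q-Q^*)=\mathcal O(k^{-1/2})\quad\text{in }L^2.
\]

Let $U\in[0,2\kappa]$ be the function of Lemma \ref{le:flow} (2) for $Q^*$. For $i=(s,a)$, the variance $v(i)$ of $U$ under $p_i$ satisfies $v(i)\le p_iU^2-U(s)^2+8\kappa$. Put $\lambda=\sqrt{\log(d)/(\kappa n)}\le1/(2\kappa)$ and $\xi_j=p_{X_j}U-U(S_{j+1})$. Let $Z$ be the positive part of the maximum, over $i$ and $\sigma=\pm1$, of
\[
\sum_j\I\{X_j=i\}\big(\lambda\sigma\xi_j-\lambda^2v(i)\big),
\]
where $j$ runs over the transitions of Line 3. The exponential of each such sum has mean at most one, so $\|Z\|_{L^2}\le c\log d$. Dividing by the number of visits gives
\begin{equation}\label{eq:z1}
|z_1(s,a)|\le\lambda\big(p_{(s,a)}U^2-U(s)^2\big)+8\lambda\kappa+Z/(\lambda n).
\end{equation}

\paragraph{The Second Run.}
Let $Q'$ solve the Bellman equation with rewards $\cR'$, and let $V'=V_{Q'}$. The vector $Q(s,a)=\cR'(s,a)-\max_b\cR'(s,b)$ has $V_Q=0$, and its Bellman residual for $\cR'$ has span $\delta$. By \eqref{eq:sharp}, $\spn(V')\le\kappa\delta$. At any pair whose reward is clipped,
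\[
\cR''(s,a)+p_{(s,a)}V'\le-3\bar\kappa\delta+\max V'\le-\delta+\min V'\le\max_b\big[\cR'(s,b)+p_{(s,b)}V'\big].
\]
Clipping therefore leaves the maximum over actions unchanged, and $\cR''+PV'$ solves the Bellman equation with rewards $\cR''$.

Let $Q^\dagger=\hat Q+PV'$. Then $Q^{\rm out}-Q^\dagger=Q''-(\cR''+PV')$ is the error of the second run. This run is positively homogeneous in the rewards, and $\|\cR''\|_\infty\le3\bar\kappa\delta$. Its conditional root-mean-square error is thus $\delta\cdot\mathcal O(k^{-1/2})$. Hence $\spn(Q^{\rm out}-Q^\dagger)=\mathcal O(1/k)$ in $L^2$.

\paragraph{The Perturbed Solution.}
Up to additive constants, $V_{Q^\dagger}=\bar V+V'$, and so $Q^\dagger=z+\cH(Q^\dagger)$. By \eqref{eq:linear}, the vector $\Delta=Q^\dagger-Q^*$ satisfies $\Delta=z+M\Delta$ up to an additive constant, where $M=P^{\pi'}$ for some policy $\pi'$. Let $T=\lceil4\kappa\rceil$ and $\bar M=T^{-1}\sum_{t<T}M^t$. By the definition of $\kappa$,
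\[
\spn(\bar M\Delta)\le\frac\kappa T\spn(\Delta-M^T\Delta)\le\frac12\spn(\Delta).
\]
It follows that
\begin{align*}
\spn(\Delta)\le2\spn(\Delta-\bar M\Delta)&\le2\max_{t<T}\Big\|\sum_{l<t}M^lz\Big\|_\infty\\
&\le8\lambda\kappa^2+2T\Big(8\lambda\kappa+\frac Z{\lambda n}+\|z_2\|_\infty\Big).
\end{align*}
The last step holds because the first term in \eqref{eq:z1} telescopes under the powers of $M$, whatever the policy $\pi'$ is. The $L^2$ norm of the right-hand side is at most $c\sqrt{\kappa^3\log(d)/n}+\mathcal O(1/k)$. This proves the theorem.\qed

\subsection{Proof of Proposition \ref{prop:minimax}}
We use Le Cam's method with a mixture of alternatives. Let $\mathcal M_0$ be Example \ref{ex}, and put $n=\lceil2Dk\rceil$ and $\nu=\sqrt{(H-1)\log(A)/(2n)}$. Obtain $\mathcal M_a$ from $\mathcal M_0$ by changing $p(0\mid1,a)$ to $(1+\nu)/H$. For large $k$, we have $\nu\le1$, and each $\mathcal M_a$ has contraction factor $1-1/H$ and $\Dm\ge D/2$. Its solution satisfies $Q_a^*(0,1)=0$ and $Q_a^*(1,a)=-H/(1+\nu)$. Hence $\spn(Q_a^*-Q_0^*)\ge H\nu/4$.

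Generate the transitions out of state $1$ from $A$ independent Bernoulli sequences, one for each action. By Lemma \ref{le:count}, in each model only the first $n$ entries of each sequence are used, with probability $1-o(1)$. On these $An$ entries, the $\chi^2$ divergence of the uniform mixture of the alternatives from $\mathcal M_0$ is
\[
\frac{(1+\nu^2/(H-1))^n-1}{A}\le\frac{\sqrt A-1}{A}\le\frac14 .
\]
The total variation distance between the two laws of the trajectory is thus at most $1/4+o(1)\le1/2$.

Consider the event $\{\spn(\hat Q-Q_0^*)\ge H\nu/8\}$. Either it has probability at least $1/4$ under $\mathcal M_0$, or its complement has probability at least $1/4$ under some $\mathcal M_a$. In both cases, some model has expected error at least $H\nu/32\ge c\sqrt{H^3\log(d)/(Dk)}$.\qed

\end{document}
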